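# Weighted Expanded Cover Revisited

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Har-Peled and Lee on covering $n$ points in the plane by $m$ weighted convex $\alpha$-fat objects, where each object may expand by $\delta$ times its inradius. For $\delta,\varepsilon\in(0,1]$, we compute an expanded cover whose weight is within a factor $1+\varepsilon$ of the best cover without expansion. In the usual unit-cost model for quadtrees, the algorithm is deterministic and takes $m^{O(\alpha^2/(\delta^2\varepsilon^2))}n$ time and $O(m+n)$ space.

The proof rounds the objects to grids, and then solves the rounded instance exactly by one divide-and-conquer recurrence. It needs no sparsification of the optimal solution, no compressed quadtree, and no dynamic programming.

## 1 Introduction

In weighted geometric set cover, the input is a set $P$ of $n$ points and a set $\mathcal B$ of $m$ weighted objects, and the task is to find the cheapest subset of $\mathcal B$ that covers $P$. There is a PTAS for unit disks [LJ15], and a quasi-polynomial time approximation scheme for pseudodisks [MRR15]. Fatness alone does not suffice for such results, since the problem is APX-hard already for fat rectangles [CG14].

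Har-Peled and Lee [HL08, Theorem 2.8] showed that fat objects do admit a PTAS if the chosen objects may expand slightly. (For segments, expansion does not give such a result [KP24].) They register the objects in a randomly shifted compressed quadtree. They then show that the optimal solution can be sparsified so that each node retains few objects. Finally, a dynamic program enumerates the small sets of objects at each node, and passes coverage masks to its children. We know of no simpler proof in the literature.

**Our results.** We reprove this theorem with the same bounds, for convex fat objects and in the model of Section 2.1.

**A simpler proof.** In Section 2, we cut each object into at most four pieces aligned with a hierarchy of grids. Any family of such pieces splits into two balanced parts that interact only through the cells of one grid, whose size depends on $\alpha,\delta,\varepsilon$ alone. We guess which cells the first part must cover, and give all the other points to the second part. This leaves two ordinary instances of the same problem, with no boundary information attached, and we recurse.

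Since we guess a region rather than a set of objects, it does not matter how many optimal objects meet there. This removes the sparsification step. Since the split is balanced, plain recursion runs in polynomial time. This removes the tree and its tables.

The conclusion is also slightly sharper. The analysis in [HL08] bounds the expected weight, and uses $O(2^\kappa m+n)$ space, where $\kappa=O(\alpha^2/(\delta^2\varepsilon^2))$. Here the weight bound is deterministic, and the constant in the $O(m+n)$ space bound is absolute.

**A faster variant.** In Section 3, which the main proof does not use, we solve the same rounded instances in $2^{O(\kappa)}m^2n$ time and $O(2^\kappa m+n)$ space.

**Earlier ideas used.** Assigning each object to grid squares about $1/\varepsilon$ times its size, and describing coverage by masks, are taken from [HL08], which builds on the shifting technique [HM85, EJS05]. Snapping to grids and then solving exactly appears in work on independent sets with shrinking [ACW15, PvLW17]. Diagonal shifts with an odd denominator are due to Chan [Cha98, Cha03]. Our splitting square is the familiar quadtree centroid; see [AMN+98]. Recursion on separators is classical [LT80], and is a known way to save the space of a dynamic program [LMS11]. Our contribution is to combine these through the recurrence of Lemma 2.4. Everything we use is proved below.

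## 2 Expanded covering by divide and conquer

### 2.1 Preliminaries

Write $\operatorname{rad}(B)$ and $\operatorname{Rad}(B)$ for the inradius and circumradius of a convex body $B$. The body is **$\alpha$-fat** if $\operatorname{Rad}(B)\le\alpha\operatorname{rad}(B)$. Its **$\delta$-expansion** consists of the points within distance $\delta\operatorname{rad}(B)$ of $B$. A set of objects is a **$\delta$-cover** of $P$ if their $\delta$-expansions cover $P$.

Weights are positive, $w(\cdot)$ denotes total weight, and $\mathrm{opt}\subseteq\mathcal B$ is a cheapest cover of $P$ without expansion. We assume that $\mathrm{opt}$ exists, that $m\ge2$, and that $\delta,\varepsilon\le 1$ (larger values can be lowered to $1$). Let $q$ be the smallest odd integer with $q\ge3/\varepsilon$, let $K$ be the smallest power of two with $K\ge 8\alpha q/\delta$, and set
$$\kappa=K^2=O\bigl(\alpha^2/(\delta^2\varepsilon^2)\bigr).$$

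Fix an origin $o$. The **canonical squares** of side $\ell=2^i$, for $i\in\mathbb Z$, are the sets
$$o+[a\ell,(a+1)\ell)\times[b\ell,(b+1)\ell),\qquad a,b\in\mathbb Z.$$
Any two canonical squares are nested or disjoint.

**Definition 2.1** The **pixels** of a canonical square $Q$ of side $\ell$ are the $\kappa$ canonical squares of side $\ell/K$ inside it. A **mask** of $Q$ is a union, possibly empty, of its pixels. A **tile** is a weighted mask of a specified canonical square, called its **frame**.

We use the unit-cost model customary for compressed quadtrees [Har11], with floor, logarithm and bit operations, and words of $\Omega(\log(m+n))$ bits. In particular, it takes constant time to locate a point in a grid, or to find the smallest canonical square, if any, containing two given ones. An object $B$ takes constant space, and comes with $\operatorname{rad}(B)$ and one of its points. Testing whether it meets a given point or square takes constant time.

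### 2.2 From objects to tiles

For $B\in\mathcal B$, let $s(B)$ be the power of two in $\bigl(\delta\operatorname{rad}(B)/4,\ \delta\operatorname{rad}(B)/2\bigr]$, and let $\ell(B)=K\,s(B)$. Then
$$\ell(B)>2\alpha q\operatorname{rad}(B)\ge q\operatorname{diam}(B).\tag{1}$$

At most four canonical squares $Q$ of side $\ell(B)$ meet $B$. For each of them, create a tile with frame $Q$ and weight $w(B)$, consisting of the pixels of $Q$ that meet $B$. We store this tile as the pair $(B,Q)$, which allows membership tests in constant time. Its pixels have diameter $\sqrt2\,s(B)<\delta\operatorname{rad}(B)$, so
$$B\ \subseteq\ \text{the union of the tiles of }B\ \subseteq\ \text{the $\delta$-expansion of }B.\tag{2}$$

An object with several tiles may be paid for several times. We limit this loss by the choice of origin. Let $L=\max_{B}\ell(B)$. For $j=0,\dots,q-1$, let $\mathcal T_j$ be the family of all the tiles obtained with the origin $(jL/q,\,jL/q)$.

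**Lemma 2.2** *For some $j$, there is a cover of $P$ by tiles of $\mathcal T_j$ of weight at most $(1+\varepsilon)\,w(\mathrm{opt})$.*

*Proof:* Fix an object $B$, and let $\ell=\ell(B)$. For the $j$th origin, the vertical lines of the grid of side $\ell$ lie at
$$x=\frac{\ell}{q}\Bigl(j\,\frac L\ell+tq\Bigr),\qquad t\in\mathbb Z.$$
Since $L/\ell$ is a power of two and $q$ is odd, the integer in parentheses determines $j$ modulo $q$. Thus the vertical lines of the $q$ grids are all distinct, and are at least $\ell/q$ apart. The same holds for the horizontal lines.

Suppose $B$ meets $a_j$ vertical and $b_j$ horizontal lines of the $j$th grid. By (1), $\sum_j a_j\le1$ and $\sum_j b_j\le 1$. Hence the number of tiles of $B$, over all $q$ origins, is at most
$$\sum_j(1+a_j)(1+b_j)\le q+3.$$
For every $j$, the tiles of the objects of $\mathrm{opt}$ cover $P$, by (2). The average weight of these $q$ covers is at most $(1+3/q)\,w(\mathrm{opt})\le(1+\varepsilon)\,w(\mathrm{opt})$. ∎

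### 2.3 Splitting a family of tiles

From now on, all the tiles in a family share one origin.

**Lemma 2.3** *Given a family $\mathcal T$ of $N\ge2$ tiles, one can find, in $O(N^3)$ time and $O(N)$ space, a canonical square $Q$ and a partition of $\mathcal T$ into $\mathcal T_{\rm in}$ and $\mathcal T_{\rm out}$, each of size at most $4N/5$, such that*

*(i) every tile of $\mathcal T_{\rm in}$ lies inside $Q$, and*

*(ii) every tile of $\mathcal T_{\rm out}$ intersects $Q$ in a mask of $Q$.*

*Proof:* Say that a square *holds* a tile if it contains its frame. One of the four quadrants at the origin contains at least $N/4$ of the frames, and so does a large enough canonical square. Let $Q$ be a smallest canonical square that holds at least $N/5$ tiles.

Each quarter of $Q$ holds fewer than $N/5$ tiles, so fewer than $4N/5$ tiles have frames properly contained in $Q$. Put these in $\mathcal T_{\rm in}$. If there are fewer than $N/5$ of them, add tiles with frame $Q$ until there are $\lceil N/5\rceil\le 4N/5$. The remaining tiles form $\mathcal T_{\rm out}$. This gives the size bounds and (i).

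The frame of a tile of $\mathcal T_{\rm out}$ either misses $Q$ or contains it. In the latter case, each pixel of $Q$ lies in a single pixel of that frame. This gives (ii).

By minimality, $Q$ is a frame, or contains frames in two different quarters. Thus it is the smallest canonical square containing some two frames, possibly equal, and we find it by trying all pairs. ∎

For $S\subseteq P$, let $f(S,\mathcal T)$ be the minimum weight of a cover of $S$ by tiles of $\mathcal T$, or $\infty$ if there is no such cover.

**Lemma 2.4** *For the split of Lemma 2.3 and every $S\subseteq P$,*
$$f(S,\mathcal T)=\min_{X\text{ a mask of }Q}\Bigl(f(S\cap X,\mathcal T_{\rm in})+f(S\setminus X,\mathcal T_{\rm out})\Bigr).$$

*Proof:* Covers of $S\cap X$ and $S\setminus X$ together cover $S$, which proves "$\le$".

Conversely, let $C\subseteq\mathcal T$ cover $S$, and let $X$ be the part of $Q$ not covered by $C\cap\mathcal T_{\rm out}$. By (ii), $X$ is a mask. The points of $S\cap X$ must be covered by $C\cap\mathcal T_{\rm in}$. The points of $S\setminus X$ are covered by $C\cap\mathcal T_{\rm out}$: inside $Q$ by the definition of $X$, and outside $Q$ by (i). So the term for $X$ is at most $w(C)$. ∎

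### 2.4 The recursive algorithm

**Lemma 2.5** *Given $N\ge 2$ tiles, with $N\le 4m$, one can compute a cheapest cover of $P$ by these tiles in $N^{O(\kappa)}n$ time and $O(N+n+\kappa)$ space.*

*Proof:* Evaluate the recurrence of Lemma 2.4 directly, trying the masks one at a time and keeping the best cover found. When a single tile $T$ remains, return the empty cover if $S=\emptyset$. Otherwise, return $\{T\}$ if $S\subseteq T$, and weight $\infty$ if not.

Each call makes at most $2^{\kappa+1}$ recursive calls, and the depth is at most $\log_{5/4}N$. Thus there are $N^{O(\kappa)}$ calls. Each accounts for $O(N^3+n+\kappa)$ time, including the preparation of its input.

Keep the points in one array, so that $S$ is a subarray, which is partitioned in place for each mask. A call with $N'$ tiles then needs $O(N')$ words for its tiles and covers, and $\kappa$ bits for its current mask. Along the recursion stack, $N'$ decreases geometrically. So the stack takes $O(N)$ words and $O(\kappa\log N)$ further bits, which is $O(N+\kappa)$ words. ∎

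We can now prove the theorem of Har-Peled and Lee.

**Theorem 2.6** *Let $P$ be a set of $n$ points in the plane, and let $\mathcal B$ be a set of $m\ge2$ weighted convex $\alpha$-fat objects that covers $P$. Given $\delta,\varepsilon\in(0,1]$, a deterministic algorithm in the model of Section 2.1 finds a $\delta$-cover $R\subseteq\mathcal B$ of $P$ with $w(R)\le(1+\varepsilon)\,w(\mathrm{opt})$. It takes $m^{O(\kappa)}n$ time and $O(m+n)$ space, where $\kappa=O(\alpha^2/(\delta^2\varepsilon^2))$.*

*Proof:* If $m<\kappa$, find $\mathrm{opt}$ by trying all $2^m$ subsets of $\mathcal B$, which is within the stated bounds.

Otherwise, apply Lemma 2.5 to $\mathcal T_0,\dots,\mathcal T_{q-1}$ in turn, and keep the cheapest tile cover found. Let $R$ be the set of objects that contribute a tile to it. By (2), $R$ is a $\delta$-cover. Its weight is at most that of the tile cover, which is at most $(1+\varepsilon)\,w(\mathrm{opt})$ by Lemma 2.2. The time and space bounds follow from $m\le|\mathcal T_j|\le4m$ and $q\le\kappa\le m$. ∎

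**Higher dimensions.** In $\mathbb R^d$, for constant $d$, only the constants change. Take $q\ge(2^d-1)/\varepsilon$ odd, $K\ge4d\alpha q/\delta$, and $s(B)\in\bigl(\delta\operatorname{rad}(B)/(2d),\ \delta\operatorname{rad}(B)/d\bigr]$. Then (1) and (2) still hold. The product in Lemma 2.2 has $d$ factors, and each of its $2^d-1$ nonconstant terms sums to at most $1$ over $j$. In Lemma 2.3, the fractions $1/5$ and $4/5$ become $1/(2^d+1)$ and $2^d/(2^d+1)$. Theorem 2.6 follows with $\kappa=K^d=O\bigl((\alpha/(\delta\varepsilon))^d\bigr)$.

## 3 A faster algorithm using more space

If we allow the $O(2^\kappa m+n)$ space used in [HL08, Lemma 2.7], then the exponent of $m$ need not depend on the parameters.

**Theorem 3.1** *Under the assumptions of Theorem 2.6, a $\delta$-cover of weight at most $(1+\varepsilon)\,w(\mathrm{opt})$ can be computed deterministically in $2^{O(\kappa)}m^2n$ time and $O(2^\kappa m+n)$ space.*

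*Proof:* By Lemma 2.2 and (2), it suffices to find a cheapest cover from each $\mathcal T_j$. Order its tiles as $T_1,\dots,T_N$ so that their frames $Q_1,\dots,Q_N$ have nonincreasing size. Let $F_k(S)=f(S,\{T_k,\dots,T_N\})$, so that $F_{N+1}(S)$ is $0$ for $S=\emptyset$ and $\infty$ otherwise. Then
$$F_k(S)=F_k(S\cap Q_k)+F_{k+1}(S\setminus Q_k),\tag{3}$$
$$F_k(S)=\min\bigl\{F_{k+1}(S),\ w(T_k)+F_{k+1}(S\setminus T_k)\bigr\}.\tag{4}$$
Here (3) holds because $T_k\subseteq Q_k$, and each later tile lies inside $Q_k$ or misses it. Equation (4) records whether $T_k$ is used.

Call $S$ *$k$-aligned* if it is the intersection of $P$ with a union of canonical squares of the same size as the pixels of $Q_k$. Every subset of $P$ counts as $(N+1)$-aligned. If $S$ is $k$-aligned, then $S$, $S\setminus Q_k$ and $S\setminus T_k$ are $(k+1)$-aligned. Moreover, $S\cap Q_k=P\cap X$, where $X$ is the union of the pixels of $Q_k$ that meet $S$.

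For $k=N,\dots,1$, we tabulate $F_k(P\cap X)$ over the $2^\kappa$ masks $X$ of $Q_k$. Once tables $k,\dots,N$ are known, unrolling (3) evaluates $F_k$ on any $k$-aligned set by at most $N$ lookups, in $O(N(n+\kappa))$ time. By (4), each entry of table $k-1$ takes two such evaluations. Finally, we recover an optimal cover by following the minimizing choices in (4), starting from $F_1(P)$. This takes $2N$ more evaluations.

The total is $O(2^\kappa N^2(n+\kappa))$ time and $O(2^\kappa N+n)$ space for each of the $q$ families, and $N\le 4m$. ∎

## References

- [ACW15] A. Adamaszek, P. Chalermsook, and A. Wiese. How to tame rectangles: Solving independent set and coloring of rectangles via shrinking. In *Proc. APPROX/RANDOM*, 2015.
- [AMN+98] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. Assoc. Comput. Mach.*, 45(6):891–923, 1998.
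- [CG14] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Comput. Geom. Theory Appl.*, 47(2):112–124, 2014.
- [Cha98] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 20:359–373, 1998.
- [Cha03] T. M. Chan. Polynomial-time approximation schemes for packing and piercing fat objects. *J. Algorithms*, 46(2):178–189, 2003.
- [EJS05] T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.*, 34(6):1302–1323, 2005.
- [Har11] S. Har-Peled. *Geometric Approximation Algorithms*. Amer. Math. Soc., 2011.
- [HL08] S. Har-Peled and M. Lee. Weighted geometric set cover problems revisited. Manuscript of December 1, 2008, whose numbering we follow. Journal version in *J. Comput. Geom.*, 3(1):65–85, 2012.
- [HM85] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. Assoc. Comput. Mach.*, 32:130–136, 1985.
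- [KP24] K. Kowalska and M. Pilipczuk. Parameterized and approximation algorithms for coverings points with segments in the plane. arXiv:2402.16466, 2024.
- [LJ15] J. Li and Y. Jin. A PTAS for the weighted unit disk cover problem. In *Proc. ICALP*, 2015. arXiv:1502.04918.
- [LMS11] D. Lokshtanov, M. Mnich, and S. Saurabh. Planar $k$-path in subexponential time and polynomial space. In *Proc. WG*, 2011.
- [LT80] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9(3):615–627, 1980.
- [MRR15] N. H. Mustafa, R. Raman, and S. Ray. Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. *SIAM J. Comput.*, 44:1650–1669, 2015.
- [PvLW17] M. Pilipczuk, E. J. van Leeuwen, and A. Wiese. Approximation and parameterized algorithms for geometric independent set with shrinking. In *Proc. MFCS*, 2017. arXiv:1611.06501.
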